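\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem*{assumption}{Assumption}
\newcommand{\cF}{\mathcal{F}}

\title{How Far Can Expected Policy Fall in the Calvert-Wittman Model?\\ Sharp Bounds without Single Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a single crossing and a log supermodularity assumption, expected policy in the extremal pure equilibria of the Calvert-Wittman model rises with the candidates' ideal policies. A fall has therefore been proposed as evidence against commitment. We keep log supermodularity, drop single crossing, and determine how large a fall commitment allows. Let the distribution function $F$ of the median voter and $1-F$ both be $\rho$-concave. For $-1\le\rho\le1$, the fall is at most $c(\rho)$ times the larger of the initial and final distances between the ideal policies. The constant $c(\rho)$ is the value of an explicit three-variable program and is best possible. In the log-concave case it lies between $1/135$ and $1/100$, and $c(-1)=(2-\sqrt2)/4$. For every $\rho<-1$ there are examples in which an arbitrarily small rise in one ideal policy lowers expected policy by almost the whole length of the policy space, with a unique pure equilibrium before and after.
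\end{abstract}

\section{Introduction}

In the model of Wittman (1977) and Calvert (1985), two candidates who care about policy commit to platforms without knowing where the median voter is. In the citizen-candidate models of Osborne and Slivinski (1996) and Besley and Coate (1997), promises do not bind and the winner enacts their ideal policy. It is hard to tell the two accounts apart, because an observer does not know the candidates' beliefs or their attitudes to risk.

Rodr\'iguez and Zambrano (2021), henceforth RZ, propose a test. They prove that, with commitment, expected policy in the largest and smallest equilibria is nondecreasing in both ideal policies, and that without commitment it can decrease. Their proof uses strict log supermodularity (SLS), which restricts only preferences, and a strict single crossing property (SSCP), which restricts preferences and beliefs jointly so that platforms are strategic complements. SSCP is demanding. It fails for quadratic payoffs and triangular beliefs, the pair that RZ use to illustrate the model without commitment. Other work imposes shape restrictions on beliefs instead. Roemer (1997, 2001) obtains existence of equilibrium from log-concavity, and Bernhardt, Duggan and Squintani (2009) study symmetric equilibria. We know of no earlier bound on the size of a fall in expected policy. The idea of measuring a perverse comparative static by its worst case is due, in the setting of Cournot markets, to Harks and von Falkenhausen (2013).

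This paper finds how much of the test survives when SSCP is dropped and SLS is kept. We grade beliefs by the $\rho$-concavity of $F$ and $1-F$, where $F$ is the distribution function of the median voter. For $\rho\ge-1$, a rise in ideal policies lowers expected policy in the extremal equilibria by at most a fraction $c(\rho)$ of the larger of the initial and final distances between the candidates' ideal policies (Theorem~\ref{upper}). No smaller fraction works (Theorem~\ref{sharp}). The fraction is positive for every $\rho<1$, so the conclusion of RZ is false without SSCP. But for log-concave beliefs the fraction is below one percent, while without commitment the same class of beliefs allows a fall across almost the whole policy space. The worst case grows to about $14.6$ percent at $\rho=-1$ and then jumps. For every $\rho<-1$, commitment also allows a fall across almost the whole policy space (Theorem~\ref{cliff}).

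The bounded falls arise as follows. Suppose that the left candidate is the underdog and moves right. The midpoint of the platforms may then enter a region where the median voter is more likely to be, and the favorite may answer by moderating. Since the favorite usually wins, this concession can outweigh the underdog's move. However, the underdog had declined to make the move before, so it cannot raise the underdog's chances by much. Concavity turns this limit on the growth of $F$ into a limit on the growth of its density, and hence on the concession. Below $\rho=-1$, best responses can jump, and a small change can destroy one equilibrium while creating another far away.

Section~\ref{setting} sets out the model and the results, and Section~\ref{conclusions} discusses them. The proofs follow the references.

\section{Setting}\label{setting}

We use the model of RZ. Policies lie in $T=[0,1]$. A candidate with ideal policy $t$ gets $u(x,t)$ from policy $x$, where $u$ is continuous on $T^2$, strictly concave in $x$, and maximized at $x=t$. Candidates $l$ and $r$ have ideal policies $t_l<t_r$ and announce platforms $x$ and $y$. The median voter's ideal policy has a continuous distribution function $F$ with support $T$. Candidate $l$ wins with probability $P(x,y)$, which is $F(\frac{x+y}2)$ if $x<y$, $\frac12$ if $x=y$, and $1-F(\frac{x+y}2)$ if $x>y$. Expected payoffs and the expected policy are
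\[
U_t(x,y)=P\,u(x,t)+(1-P)\,u(y,t),\qquad \pi(x,y)=Px+(1-P)y .
\]
The function $U_t$ is continuous, since the jump of $P$ at $x=y$ multiplies a vanishing payoff difference. Throughout, equilibrium means Nash equilibrium in pure strategies, and $u$ and $F$ stay fixed when ideal policies change.

\begin{assumption}[SLS]
If $t<t'\le z<z'<v$ or $v<z<z'\le t<t'$, then
\[
\frac{u(z',t')-u(v,t')}{u(z,t')-u(v,t')}>\frac{u(z',t)-u(v,t)}{u(z,t)-u(v,t)} .
\]
\end{assumption}

In these configurations, if type $t$ weakly prefers platform $z'$ to $z$ against an opponent at $v$, then type $t'$ strictly prefers it. Quadratic payoffs satisfy SLS.

For $\rho\le1$, let $\cF_\rho$ be the class of $F$ for which $F^\rho/\rho$ and $(1-F)^\rho/\rho$ are concave on $(0,1)$. At $\rho=0$ we use $\log F$ and $\log(1-F)$. These classes were introduced by D\"umbgen, Kolesnyk and Wilke (2017) for $\rho=0$ and by Laha, Miao and Wellner (2021) in general. They grow as $\rho$ falls, and their members have a continuous positive density on $(0,1)$ (Laha et al., Proposition 2 and Theorem 3). The class $\cF_1$ consists of the uniform distribution. Every log-concave density, such as the triangular or a truncated normal, gives a member of $\cF_0$, and truncated Cauchy distributions lie in $\cF_{-1}$ (ibid., Proposition 1).

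It is convenient to work with the sum $s=x+y$ of the platforms. Put
\[
H(s)=F(s/2),\qquad a(s)=\frac{H'(s)}{H(s)},\qquad b(s)=\frac{H'(s)}{1-H(s)} .
\]

\subsection{A model with commitment}

The candidates choose platforms simultaneously and the winner's platform is enacted. For $x<y$, they maximize the respective \emph{gains}
\[
H(s)\,[u(x,t_l)-u(y,t_l)]\qquad\text{and}\qquad (1-H(s))\,[u(y,t_r)-u(x,t_r)] .
\]

\subsubsection{Best responses}

We use two results of RZ, neither of which needs SSCP or SLS.
\begin{itemize}
\item[(A)] (RZ, Lemmas 1 and 2.) Every best response of type $t$ to a platform $v$ lies weakly between $t$ and $v$, and differs from $v$ unless $v=t$. Every equilibrium satisfies $t_l\le x<y\le t_r$. This requires only that payoffs be continuous and single-peaked.
\item[(B)] (RZ, Theorem 2.) If $x$ is a best response of $l$ to $y>t_l$, then $\pi(\tilde x,y)>\pi(x,y)$ for all $\tilde x>x$. If $y$ is a best response of $r$ to $x<t_r$, then $\pi(x,\tilde y)<\pi(x,y)$ for all $\tilde y<y$.
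\end{itemize}

Without SSCP, candidate $r$ may move left when $l$ moves right. Our first lemma shows that this requires the hazard rate $b$ to rise by a definite amount.

\begin{lem}\label{key}
Let $F\in\cF_{-1}$ and $x<x'<y'<y\le t_r\le t_r'$, and assume SLS if $t_r<t_r'$. Suppose that $y$ is a best response of type $t_r$ to $x$, and $y'$ is a best response of type $t_r'$ to $x'$. Then $s'=x'+y'$ exceeds $s=x+y$, and
\begin{equation}\label{K}
\frac1{b(s)}\ \ge\ (y-y')+\frac{y'-x}{y'-x'}\cdot\frac1{b(s')} .
\end{equation}
\end{lem}

\subsubsection{Equilibria}

The next proposition ensures that the equilibria we wish to compare exist.\footnote{Its ingredients are standard. Existence under log-concavity is due to Roemer (1997). Caplin and Nalebuff (1991) derive quasi-concavity of profits from convexity of the reciprocal of demand. The comparison of extremal fixed points follows Milgrom and Roberts (1994).}

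\begin{prop}\label{structure}
Let $F\in\cF_{-1}$. The set of equilibria is nonempty, compact and totally ordered coordinatewise, so it has a largest and a smallest element. Under SLS, the sum $x+y$ in each of these two equilibria is nondecreasing in $(t_l,t_r)$.
\end{prop}

We write $\overline\pi^*(t_l,t_r)$ and $\underline\pi^*(t_l,t_r)$ for the expected policies in the largest and smallest equilibria.

\subsubsection{Comparative statics}

Fix $\rho\in[-1,1]$. Let $\theta(\sigma)=(1+\rho\sigma)^{1/\rho}$, with $\theta(\sigma)=e^\sigma$ when $\rho=0$. Call $(p,\sigma,\delta)$ \emph{feasible} if $0<p<\frac12$, $\sigma>0$, $\delta>0$, $\sigma+2\delta<1$, and
\begin{equation}\label{feas}
\theta(\sigma)-p\ \ge\ p\delta+(1-p)(1+\rho\sigma)\,\frac{1-\delta}{1-\sigma-2\delta} .
\end{equation}
Define
\[
\Phi(p,\sigma,\delta)=(1-2p)\,\delta-p\Big(\frac1{\theta(\sigma)}-1+\sigma\Big),
\]
and let $c(\rho)$ be the supremum of $0$ and the values of $\Phi$ at feasible triples. In the worst-case examples, the initial distance between the platforms is one, $\delta$ is the concession made by $r$, $\sigma$ is the rise in $x+y$, and $p$ is the final probability that $l$ wins.

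\begin{thm}\label{upper}
Assume SLS and let $F\in\cF_\rho$ with $-1\le\rho\le1$. Let $t_l\le t_l'$ and $t_r\le t_r'$. Let $(x,y)$ and $(x',y')$ be the largest equilibria at $(t_l,t_r)$ and $(t_l',t_r')$, or the smallest ones. Then
\[
\pi(x,y)-\pi(x',y')\ \le\ c(\rho)\max\{y-x,\ y'-x'\}\ \le\ c(\rho)\max\{t_r-t_l,\ t_r'-t_l'\} .
\]
\end{thm}

The bound holds however far the ideal policies move, so small falls cannot accumulate.

\begin{cor}\label{near}
Under the assumptions of Theorem~\ref{upper}, each of $\overline\pi^*$ and $\underline\pi^*$ is uniformly within $c(\rho)/2$ of a nondecreasing function of $(t_l,t_r)$.
\end{cor}

The constant cannot be lowered, even by choosing among equilibria differently.

\begin{thm}\label{sharp}
Let $-1\le\rho\le1$ and $0\le c<c(\rho)$. There are $F\in\cF_\rho$, a payoff function satisfying SLS, and $t_l<t_l'<t_r$ such that
\[
\pi(x,y)-\pi(x',y')>c\,(t_r-t_l)
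\]
for every equilibrium $(x,y)$ at $(t_l,t_r)$ and every equilibrium $(x',y')$ at $(t_l',t_r)$.
\end{thm}

Since the classes are nested, the two theorems imply that $c(\rho)$ is nonincreasing.

\begin{prop}\label{values}
\begin{itemize}
\item[(i)] $c(-1)=(2-\sqrt2)/4$.
\item[(ii)] $1/135<c(0)<1/100$.
\item[(iii)] $c(\rho)>0$ for $-1\le\rho<1$, and $c(1)=0$.
\end{itemize}
\end{prop}

Our last theorem shows that $\rho=-1$ is the exact limit of such bounds.

\begin{thm}\label{cliff}
Let $\rho<-1$ and $\varepsilon>0$. There are $F\in\cF_\rho$, a payoff function satisfying SLS, and $t_l<t_l'<t_r$ with $t_l'-t_l<\varepsilon$, such that the games at $(t_l,t_r)$ and $(t_l',t_r)$ each have exactly one equilibrium. The expected policy is above $1-\varepsilon$ in the first game and below $\varepsilon$ in the second.
\end{thm}

The beliefs in Theorems~\ref{sharp} and~\ref{cliff} have continuous, positive, nondecreasing densities. The payoffs are strictly concave with finitely many kinks.

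\subsection{A model without commitment}

If promises do not bind, the expected policy is $\pi(t_l,t_r)$. Log-concavity then places no useful limit on its fall. Let $F$ be a normal distribution with mean $\frac12+\frac\varepsilon8$, truncated to $T$, and let $t_r=1$. As the variance vanishes, $\pi(0,1)\to1$ and $\pi(\frac\varepsilon2,1)\to\frac\varepsilon2$. So within $\cF_0$ the worst fall is arbitrarily close to $1$ without commitment. With commitment and SLS it is below $1/100$ in the extremal equilibria.

The example of RZ has quadratic payoffs, triangular beliefs with mode $\frac12$, and $t_r=0.6$. Raising $t_l$ from $0$ to $0.2$ lowers the expected policy from $0.492$ to $0.472$. Their theorem, as stated, does not cover this pair $(u,F)$, which violates SSCP (Claim~\ref{tri} below). Ours does. With commitment, no SLS payoffs and no beliefs in $\cF_0$ could lower $\overline\pi^*$ or $\underline\pi^*$ by more than $0.006$ between these ideal policies, whereas the example has a fall of $0.02$.

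\section{Conclusions}\label{conclusions}

Without single crossing, the sign of a change in expected policy is not evidence against commitment, but its size can be. An observer who accepts SLS, fixed log-concave beliefs and a fixed extremal selection can reject commitment when the fall exceeds one percent of the larger distance between the ideal policies. With beliefs in $\cF_{-1}$, the exact critical fraction is $(2-\sqrt2)/4$. In any larger class $\cF_\rho$, no critical fraction below one is valid.

These constants are worst cases over all SLS payoffs, and they may be smaller for a particular family such as the quadratic. We have not treated mixed equilibria, which are the natural next object of study when $\rho<-1$.

\section{References}

\begin{description}
\item Bernhardt, Dan, John Duggan and Francesco Squintani (2009), ``The Case for Responsible Parties,'' American Political Science Review 103, 570--587.
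\item Besley, Timothy and Stephen Coate (1997), ``An Economic Model of Representative Democracy,'' Quarterly Journal of Economics 112, 85--114.
\item Calvert, Randall (1985), ``Robustness of the Multidimensional Voting Model: Candidate Motivations, Uncertainty, and Convergence,'' American Journal of Political Science 29, 69--95.
\item Caplin, Andrew and Barry Nalebuff (1991), ``Aggregation and Imperfect Competition: On the Existence of Equilibrium,'' Econometrica 59, 25--59.
\item D\"umbgen, Lutz, Petro Kolesnyk and Ralf Wilke (2017), ``Bi-log-concave Distribution Functions,'' Journal of Statistical Planning and Inference 184, 1--17.
\item Harks, Tobias and Philipp von Falkenhausen (2013), ``Robust Quantitative Comparative Statics for a Multimarket Paradox,'' arXiv:1307.5617.
\item Laha, Nilanjana, Zhen Miao and Jon Wellner (2021), ``Bi-$s^*$-concave Distributions,'' Journal of Statistical Planning and Inference 215, 127--157; arXiv:2006.03989.
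\item Milgrom, Paul and John Roberts (1994), ``Comparing Equilibria,'' American Economic Review 84, 441--459.
\item Osborne, Martin and Al Slivinski (1996), ``A Model of Political Competition with Citizen-Candidates,'' Quarterly Journal of Economics 111, 65--96.
\item Rodr\'iguez, Francisco and Eduardo Zambrano (2021), ``Monotone Comparative Statics in the Calvert-Wittman Model,'' arXiv:2107.07910, version of December 2021.
\item Roemer, John (1997), ``Political-Economic Equilibrium When Parties Represent Constituents: The Unidimensional Case,'' Social Choice and Welfare 14, 479--502.
\item Roemer, John (2001), Political Competition, Cambridge: Harvard University Press.
\item Wittman, Donald (1977), ``Candidates with Policy Preferences: A Dynamic Model,'' Journal of Economic Theory 14, 180--189.
\end{description}

\section{Proofs}

The reflection $z\mapsto1-z$, together with an exchange of the candidates, preserves the model, SLS and each $\cF_\rho$. So does an increasing affine change of the policy axis, which lets us build examples on any compact interval. We write $q=1-p$.

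\begin{proof}[Proof of Lemma~\ref{key}]
Let $R=u(\cdot,t_r)$, which is concave and strictly increasing on $[0,t_r]$. Type $t_r$ does not profit from lowering $y$ against $x$, so
\[
R'_-(y)\ge b(s)\,[R(y)-R(x)]>0 .
\]
Nor does it profit from raising $y'$ to a point of $(y',t_r]$ against $x'$, since by SLS type $t_r'$ would then profit too. Hence
\[
A:=\frac{R(y')-R(x')}{R'_+(y')}\ \ge\ \frac1{b(s')} .
\]
Concavity gives $A\ge y'-x'$. It also gives
\[
\frac1{b(s)}\ \ge\ \frac{R(y)-R(x)}{R'_-(y)}\ \ge\ (y-y')+\frac{R(y')-R(x)}{R'_+(y')}\ \ge\ (y-y')+\frac{y'-x}{y'-x'}\,A ,
\]
which proves \eqref{K}. The last term equals $A+\frac{x'-x}{y'-x'}A$, so it is at least $1/b(s')+(x'-x)$. With $V(s)=s-1/b(s)$, we obtain
\[
V(s')-V(s)\ \ge\ (s'-s)+(y-y')+(x'-x)=2(x'-x)>0 .
\]
Now $V(s)$ is the point at which the tangent at $s$ to $1/(1-H)$ vanishes. That function is positive, increasing and convex, so $V$ is nondecreasing. Therefore $s'>s$.
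\end{proof}

\begin{proof}[Proof of Proposition~\ref{structure}]
Fix $y\in(t_l,t_r]$ and $g>0$. For $x\in[t_l,y)$, the gain of $l$ is at least $g$ exactly when
\[
u(x,t_l)-u(y,t_l)-g/H(x+y)\ \ge\ 0 .
\]
The left side is strictly concave in $x$, because $1/H$ is convex. So the gain is quasi-concave, and taking $g$ to be its maximum shows that the best response is unique. The same holds for $r$. By (A) and the maximum theorem, the best responses $\varphi_{t_l}$ and $\varphi_{t_r}$ are continuous maps of $[t_l,t_r]$ into itself. Equilibria correspond to fixed points $x$ of $\Psi=\varphi_{t_l}\circ\varphi_{t_r}$, and these form a nonempty compact set.

If two equilibria had $x<x'$ and $y'<y$, Lemma~\ref{key} would give $s'>s$ and its reflection would give $s'<s$. So the equilibria are totally ordered.

Assume SLS and let $t_l<t_l'<t_r$. For $y\in[t_l',t_r]$ we have $\varphi_{t_l'}(y)\ge\varphi_{t_l}(y)$. Otherwise $t_l'\le\varphi_{t_l'}(y)<\varphi_{t_l}(y)<y$, and by SLS type $t_l'$ would strictly prefer the larger platform. Hence $\Psi'=\varphi_{t_l'}\circ\varphi_{t_r}\ge\Psi$ on $[t_l',t_r]$.

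Let $x$ be the largest fixed point of $\Psi$. Either $x<t_l'$ or $\Psi'(x)\ge x$, and in both cases $\Psi'$ has a fixed point that is at least $x$. Let $x'$ be the smallest fixed point of $\Psi'$. Then $\Psi(x')\le x'$, so $\Psi$ has a fixed point that is at most $x'$. Thus the platform of $l$ weakly rises in both extremal equilibria. The sum of the platforms weakly rises too, trivially if the platform of $r$ does not fall and by Lemma~\ref{key} if it does. Reflection gives the result for $t_r$. For a joint rise, raise $t_r$ first and then $t_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
The second inequality follows from (A). By Proposition~\ref{structure}, $s'\ge s$. If $x'\ge x$ and $y'\ge y$, then (B) gives $\pi(x,y)\le\pi(x',y)\le\pi(x',y')$. The case $x'<x$ becomes the case $y'<y$ when we reflect and exchange the two games. So assume $y'<y$. Then $x<x'<y'<y\le t_r$, and Lemma~\ref{key} applies. Put
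\[
D=y-x,\qquad \sigma=\frac{s'-s}D>0,\qquad \delta=\frac{y-y'}D>0,\qquad p=H(s') .
\]
Then $y'-x=(1-\delta)D$ and $y'-x'=(1-\sigma-2\delta)D>0$. Define $\tau>0$ by $\theta(\tau)=H(s')/H(s)$.

By (B), the right derivative of $\pi(\cdot,y)$ at $x$ is nonnegative, which says that $a(s)D\le1$. The function $H^\rho/\rho$ lies below its tangent at $s$, and its derivative $H^\rho a$ is nonincreasing. These facts give
\begin{equation}\label{shape}
\tau\le a(s)D\sigma\le\sigma,\qquad \frac{a(s)}{a(s')}\ge\theta(\tau)^\rho=1+\rho\tau .
\end{equation}
Since $\log\theta(\tau)=\int_0^\tau dz/(1+\rho z)$ and $\rho\ge-1$, we also have $\theta(\tau)\le1/(1-\tau)$. The fall in expected policy satisfies
\[
\frac{\pi(x,y)-\pi(x',y')}D=(1-2p)\delta-p\Big(\frac1{\theta(\tau)}-1+\sigma\Big)\ \le\ \Phi(p,\tau,\delta) .
\]
If $p\ge\frac12$, the right side is nonpositive and we are done. So let $p<\frac12$. It suffices to show that $(p,\tau,\delta)$ satisfies \eqref{feas}.

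Write $M(z)=(1-\delta)/(1-z-2\delta)$. Multiply \eqref{K} by $p\,a(s)$, and use $b=aH/(1-H)$ and \eqref{shape}. This yields
\begin{equation}\label{almost}
\theta(\tau)-p\ \ge\ p\delta\,\frac\tau\sigma+q(1+\rho\tau)M(\sigma) .
\end{equation}
We first show that $\delta\le\sigma$. If $\delta>\sigma$, then $3\tau<1$ and $M(\sigma)>(1-\tau)/(1-3\tau)$, so \eqref{almost} implies
\[
\frac1{1-\tau}-p\ \ge\ p\tau+q\,\frac{(1-\tau)^2}{1-3\tau},
\qquad\text{that is,}\qquad
q+p\tau^2\ \ge\ q+q\tau^2\,\frac{3-\tau}{1-3\tau} .
\]
This is impossible because $p<q$. Hence $\delta\le\sigma$, and
\[
q(1+\rho\tau)\,[M(\sigma)-M(\tau)]
=q\,M(\sigma)\,\frac{1+\rho\tau}{1-\tau-2\delta}\,(\sigma-\tau)
\ \ge\ q(\sigma-\tau)\ \ge\ p\delta\Big(1-\frac\tau\sigma\Big).
\]
Combining this with \eqref{almost} gives $\theta(\tau)-p\ge p\delta+q(1+\rho\tau)M(\tau)$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{near}]
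Let $g(t_l,t_r)$ be the supremum of $\overline\pi^*$ over all pairs of ideal policies that are coordinatewise at most $(t_l,t_r)$. Then $g$ is nondecreasing and $\overline\pi^*\le g\le\overline\pi^*+c(\rho)$, so $g-c(\rho)/2$ has the stated property. The same argument applies to $\underline\pi^*$.
\end{proof}

The next two claims supply the beliefs and payoffs for Theorems~\ref{sharp} and~\ref{cliff}.

\begin{claim}\label{beliefs}
Let $\rho\le1$. Let $h$ be continuous and piecewise linear on $[s_-,\infty)$, zero at $s_-$ and positive afterwards. Suppose that it has finitely many pieces, that every slope is $\rho$ or $1$, and that the first and last slopes are $1$. Let $H$ be a positive solution of $H'/H=1/h$ on $(s_-,\infty)$. Then $H$ reaches $1$ at some $s_+$, and $F(m)=H(2m)$ is a member of $\cF_\rho$ on $[s_-/2,s_+/2]$. Its density is continuous, positive and nondecreasing, $a=1/h$, and $b$ is strictly increasing.
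\end{claim}

\begin{proof}
$H$ is affine and increasing on the first and last pieces, and it tends to $0$ at $s_-$. On each piece, $(\log H')'=(1-h')/h\ge0$. So $b$ is strictly increasing and $1-H$ is concave, hence $\rho$-concave. Finally, $(\log(H^{\rho-1}H'))'=(\rho-h')/h\le0$, so $H$ is $\rho$-concave.
\end{proof}

\begin{claim}\label{payoffs}
Let $\omega_r(z)$ be a positive nonincreasing step function. Let $\omega_l(z,t)$ be a positive nondecreasing step function of $z$, with fixed steps whose heights are continuous in $t$. Suppose that $\omega_l(z,t')/\omega_l(z,t)$ is nondecreasing in $z$ whenever $t<t'$. For $\eta\ge0$ put
\[
u_\eta(x,t)=
\begin{cases}
-\int_t^x\omega_l(z,t)\,\big(1+\eta(z-t)\big)\,dz & \text{if } x\ge t,\\[3pt]
-\int_x^t\omega_r(z)\,\big(1+\eta(t-z)\big)\,dz & \text{if } x\le t .
\end{cases}
\]
For $\eta>0$, the function $u_\eta$ meets the requirements of Section~\ref{setting} and satisfies SLS. For fixed ideal policies, every limit of equilibria for $u_\eta$ as $\eta\to0$ is an equilibrium for $u_0$.
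\end{claim}

\begin{proof}
For $\eta>0$, the slope of $u_\eta(\cdot,t)$ is strictly decreasing and changes sign at $t$. Let $k_t(z)$ be its absolute value. For $t<t'$, the ratio $k_{t'}(z)/k_t(z)$ is strictly increasing on $z>t'$ and on $z<t$. So, on any interval within either range, $k_{t'}$ puts a strictly larger share of its mass than $k_t$ above any interior point. The two cases of SLS say exactly this, for the intervals $[z,v]$ and $[v,z']$. The last assertion holds because expected payoffs are continuous and converge uniformly.
\end{proof}

We call the game with payoff $u_0$ the \emph{limit game}. Fact (A) applies to it. With beliefs from Claim~\ref{beliefs}, the one-sided derivatives in $x$ of the gain of $l$ have the sign of
\begin{equation}\label{dl}
\frac{\int_x^y\omega_l(z,t_l)\,dz}{\omega_l(x\pm,t_l)}-h(x+y) .
\end{equation}
The logarithm of the gain of $r$ has the one-sided derivatives
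\begin{equation}\label{dr}
\frac{\omega_r(y\pm)}{\int_x^y\omega_r(z)\,dz}-b(x+y)
\end{equation}
in $y$. These are strictly decreasing in $y$, so $r$ has a unique best response.

\begin{proof}[Proof of Theorem~\ref{sharp}]
Choose a feasible $(p,\sigma,\delta)$ with $\Phi(p,\sigma,\delta)>c$. Let $h(0)=0$, and let $h$ have slope $\rho$ on $[1,1+\sigma]$ and slope $1$ elsewhere. Normalize $H(1+\sigma)=p$. Then $H(1)=p/\theta(\sigma)$,
\[
\frac1{b(1)}=\frac{\theta(\sigma)-p}p,\qquad \frac1{b(1+\sigma)}=\frac{q(1+\rho\sigma)}p>1-\sigma ,
\]
and $s_+=1+\sigma+1/b(1+\sigma)>2$. So the policy space contains the ideal policies
\[
t_l=0,\qquad t_l'=\sigma+\delta,\qquad t_r=1 .
\]
Let $\omega_l=1$. Let $\omega_r$ equal $\mu$ to the left of $1-\delta$ and $1$ to the right, where
\[
\mu=\frac1{(1-\sigma-2\delta)\,b(1+\sigma)}>1 .
\]

Consider the limit game. Against $x=\sigma+\delta$, the right derivative \eqref{dr} vanishes at $y=1-\delta$, which is therefore the best response of $r$. Against $x=0$, the left derivative at $y=1$ is nonnegative exactly when $1/b(1)\ge\delta+\mu(1-\delta)$. This is \eqref{feas}, so the best response to $0$ is $1$.

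For $0<x<y\le1$, expression \eqref{dl} equals $y-x-h(s)$. If $s\le1$, it is negative because $h(s)=s$. If $s>1$, then $y-x\le2-s\le h(s)$. The first inequality is strict when $y<1$, and the second is strict when $s>1+\sigma$.

At $(t_l',t_r)$ it follows that $l$ always plays $t_l'$. The only equilibrium is $(\sigma+\delta,1-\delta)$, with expected policy $1-\delta-p(1-\sigma-2\delta)$. At $(t_l,t_r)$, an equilibrium with $y<1$ would have $x=0$ and hence $y=1$. So every equilibrium has $y=1$. The maximal gain of $l$ is then $H(1)$, and the expected policy, which is $y$ minus this gain, is $1-p/\theta(\sigma)$.

The difference between the two expected policies is $\Phi(p,\sigma,\delta)>c=c\,(t_r-t_l)$. By Claim~\ref{payoffs}, compactness and the continuity of $\pi$, the strict inequality holds for all pairs of equilibria for $u_\eta$ when $\eta>0$ is small. Such equilibria exist by Proposition~\ref{structure}.
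\end{proof}

\begin{proof}[Proof of Proposition~\ref{values}]
(i) Let $\rho=-1$ and $z=1-\sigma$. Then $\theta(\sigma)=1/z$ and $\Phi=(1-2p)\delta$. Dropping the term $p\delta$ from \eqref{feas} and clearing denominators gives
\[
z(1-z)\ \ge\ \delta\,(2-2pz-qz^2)\ \ge\ q\delta\,(2-z^2) .
\]
Hence $\Phi\le q\delta\le z(1-z)/(2-z^2)$. The maximum of this fraction on $[0,1]$ is $(2-\sqrt2)/4$, attained at $z=2-\sqrt2$. Conversely, take this $z$ and any positive $\delta<(2-\sqrt2)/4$. Then $\sigma+2\delta<1$, and \eqref{feas} is strict at $p=0$. So the triple is feasible for small $p>0$, and $\Phi\to\delta$ as $p\to0$.

(ii) Let $\rho=0$. At $(p,\sigma,\delta)=(0.28,\,0.13,\,0.022)$, the left side of \eqref{feas} exceeds $0.8588$ and the right side is below $0.8587$. Since $e^{-0.13}<0.8781$, we have $\Phi>0.00968-0.002268>1/135$.

For the upper bound, multiply \eqref{feas} by $1-\sigma$. Use $(1-\sigma)e^\sigma\le1-\sigma^2/2$ and
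\[
\frac{(1-\sigma)(1-\delta)}{1-\sigma-2\delta}=1+\frac{\delta(1+\sigma)}{1-\sigma-2\delta}\ \ge\ 1+\delta(1+2\sigma) .
\]
This gives $\delta\le(p\sigma-\sigma^2/2)/(1+(2-3p)\sigma)$. Moreover,
\[
e^{-\sigma}-1+\sigma\ \ge\ \frac{\sigma^2}2\Big(1-\frac\sigma3\Big)\ \ge\ \frac{\sigma^2/2}{1+\sigma/2}\ \ge\ \frac{\sigma^2/2}{1+(2-3p)\sigma} .
\]
Therefore
\[
\Phi\ \le\ \frac{p(1-2p)\sigma-q\sigma^2/2}{1+(2-3p)\sigma} .
\]
It suffices to show that this continuous function is below $1/100$ on the compact set $[0,\frac12]\times[0,1]$. That amounts to
\[
\frac1{100}+\frac{q\sigma^2}2>\sigma\,(1.03p-2p^2-0.02),
\]
which is clear at $\sigma=0$. For $\sigma>0$, the left side is at least $\sigma\sqrt{q/50}$. By concavity and the values at the endpoints, $\sqrt{q/50}\ge0.14-0.08p$ on $[0,\frac12]$. Finally, $2p^2-1.11p+0.16>0$, because $1.11^2<1.28$.

(iii) If $\rho<1$, choose $p<\frac12$ so that $d=1-q(1+\rho)>0$, and put $\delta=d\sigma/2$. As $\sigma\to0$, the left side of \eqref{feas} exceeds the right side by $d\sigma/2+O(\sigma^2)$, and $\Phi=(1-2p)d\sigma/2+O(\sigma^2)$. So $c(\rho)>0$. If $\rho=1$, the right side of \eqref{feas} exceeds $q(1+\sigma)^2>q+\sigma$, which is the left side. So no triple is feasible.
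\end{proof}

\begin{proof}[Proof of Theorem~\ref{cliff}]
We place two copies of one local contest far apart, at $n=0$ and at $n=w$ for a large $w$. In each copy $l$ chooses between $n$ and $n+1$, and the two candidates' best responses can cycle. The rise in $t_l$ stops the cycle in the left copy and starts it in the right copy.

\medskip\noindent\emph{Step 1: beliefs.}
Put $\gamma=-1/\rho\in(0,1)$. Choose $K\in(4,5)$ close enough to $4$, and then $s_1\in(4,K)$ close enough to $K$, that
\[
\Big(\frac{K-2}{K-3}\Big)^{1+\gamma}>2,\qquad s_1-\frac{K-s_1}\gamma>4 .
\]
Let $s_2=s_1+5+2w/(1+\gamma)$. For large $w$ we have $s_1<w$ and $w+5<s_2<2w$. Let $h(0)=K/\gamma$. Give $h$ slope $\rho$ on the three \emph{windows}
\[
[0,s_1],\qquad [w,w+5],\qquad [s_2,2w+s_1],
\]
and slope $1$ elsewhere, so that $s_-=-K/\gamma$. The windows cover a length $2w\gamma/(1+\gamma)$ of $[0,2w]$, so $h(2w)=h(0)$. Hence, for $n\in\{0,w\}$ and $0\le z\le s_1$,
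\begin{equation}\label{local}
h(2n+z)=\frac{K-z}\gamma,\qquad H(2n+z)\ \text{is proportional to}\ (K-z)^{-\gamma} .
\end{equation}
For large $w$, $h$ is positive on $(s_-,\infty)$, so Claim~\ref{beliefs} applies. Normalize $H(2w+s_1)=\frac13$. Then $b<a$ up to $2w+s_1$. The policy space is $[-C,w+C']$, where $C=K/(2\gamma)$ and $C'=s_1/2+h(s_1)$ do not depend on $w$.

\medskip\noindent\emph{Step 2: candidate $r$.}
By \eqref{local} and the choice of $K$,
\[
2b(2n+2)<b(2n+3)<a(2n+3)=\frac\gamma{K-3}<1 .
\]
Choose $\mu_n>1$ with $2b(2n+2)<1/\mu_n<b(2n+3)$. Let $\omega_r$ start at $1$ and be divided by $\mu_n$ at $n+2$, for $n\in\{0,w\}$. Let $t_r=w+2+\zeta$, where $0<\zeta<(s_1-4)/2$. We read off three facts about the limit game from \eqref{dr}.
\begin{itemize}
\item Against $n+1$, the left derivative at $n+2$ is $1-b(2n+3)>0$ and the right derivative is $1/\mu_n-b(2n+3)<0$. So the best response is $n+2$.
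\item Against $n$, the right derivative at $n+2$ is $1/(2\mu_n)-b(2n+2)>0$. So the best response $y_n$ exceeds $n+2$. We take $\zeta$ so small that, against $w$, the left derivative at $t_r$ is still positive. Then $y_w=t_r$.
\item Against any $x\in[0,1]$, the best response has $x+y\le3$. Indeed, if $x+y>3$, then $y>2$ and the left derivative is at most $1/\mu_0-b(3)<0$.
\end{itemize}
In particular, $y_n-n\in(2,3]$ for both values of $n$.

\medskip\noindent\emph{Step 3: candidate $l$.}
On $[2,3]$ define
\[
Q(z)=(z-1)\left[\Big(\frac{K-z}{K-z-1}\Big)^\gamma-1\right].
\]
This function is positive and strictly increasing, and $Q(2)<1$ because $(K-2)/(K-3)<2$. So we can choose $\lambda>1$ with
\begin{equation}\label{lam}
\lambda Q(2)<1<\lambda Q(y_n-n)\qquad\text{for } n\in\{0,w\} .
\end{equation}
Choose $\Lambda>1$ larger than the maximum of $h$ on $[0,2w+s_1]$. Let $\omega_l(\cdot,t)$ start at $1$ and be multiplied by $\lambda$ at $1$, by $\Lambda$ at $w$, and by $\lambda^{\max\{t,0\}}$ at $w+1$. Claim~\ref{payoffs} applies. The two ideal policies of $l$ are $t_l=0$ and $t_l'=1$. In the limit game the following hold for both.
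\begin{itemize}
\item[(a)] Let $\kappa$ be the factor at $n+1$, and suppose that $n$ is not below the ideal policy of $l$. Against $y=n+z$ with $z\in[2,3]$, the gains from $n+1$ and $n$ are proportional to $\kappa(z-1)H(2n+z+1)$ and $[1+\kappa(z-1)]H(2n+z)$. By \eqref{local}, $l$ strictly prefers $n+1$ if $\kappa Q(z)>1$ and strictly prefers $n$ if $\kappa Q(z)<1$.
\item[(b)] Against $y\in[w+2,t_r]$, the gain is strictly increasing from the ideal policy up to $w$. This is because the fraction in \eqref{dl} is at least $2\Lambda$ there.
\item[(c)] If $x\notin\{0,1,w,w+1\}$ and $x+y$ is interior to a window, then $x$ is not a best response. Indeed, near $x$ expression \eqref{dl} has slope $-1-\rho>0$, so $x$ is not a local maximum.
\end{itemize}

\medskip\noindent\emph{Step 4: the equilibria of the two limit games.}
Let $(x,y)$ be an equilibrium of either game, so that $0<s<2t_r<2w+s_1$.

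If $x\le1$, then $s\le3$ by Step 2, and (c) gives $x\in\{0,1\}$.

Suppose that $1<x<2$. If $y>w$, then $s\in(w,w+5)$. If $y\le w$, the first-order condition from \eqref{dl} is $y-x=h(s)$, that is, $s-h(s)=2x<4$. Since $s-h(s)$ is nondecreasing and exceeds $4$ at $s_1$, we get $s<s_1$. Both cases contradict (c).

Suppose that $x\ge2$. The fraction in \eqref{dl} is at least $y-x$, so optimality for $l$ gives $a(s)(y-x)\le1$. If $y<w+2$, the first-order condition from \eqref{dr} is $b(s)(y-x)=1$, which contradicts $b<a$. So $y\ge w+2$, and (b) gives $x\ge w$. Then $s$ is interior to the third window, and (c) gives $x\in\{w,w+1\}$.

By Step 2, only four profiles remain:
\[
(0,y_0),\qquad (1,2),\qquad (w,t_r),\qquad (w+1,w+2) .
\]

In the game with $t_l=0$, the factor at $1$ is $\lambda$ and the factor at $w+1$ is $1$. By (a) and \eqref{lam}, candidate $l$ deviates from $(0,y_0)$ to $1$, from $(1,2)$ to $0$, and from $(w+1,w+2)$ to $w$. The profile $(w,t_r)$ is an equilibrium. Indeed, the gain of $l$ increases up to $w$ by (b), and from $w$ onwards \eqref{dl} equals $2t_r-s-(2w+K-s)/\gamma<0$.

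In the game with $t_l'=1$, fact (A) excludes $(0,y_0)$. The factor at $w+1$ is now $\lambda$, so $l$ deviates from $(w,t_r)$ to $w+1$ and from $(w+1,w+2)$ to $w$. The profile $(1,2)$ is an equilibrium, since for $x\in[1,2)$ expression \eqref{dl} equals $4-s-(K-s)/\gamma<0$.

\medskip\noindent\emph{Step 5: strictly concave payoffs.}
Each limit game thus has a single equilibrium. There each platform is the unique best response, and each candidate's gain has a strictly negative directional derivative in every direction that stays between the ideal policies. The slopes of $u_\eta$ converge uniformly to those of $u_0$. So there is a neighborhood of the profile, independent of small $\eta$, in which each candidate's gain strictly increases as their own platform approaches its value in the profile. Hence no other equilibrium lies in this neighborhood. By uniform convergence of payoffs, deviations that leave the neighborhood remain unprofitable for small $\eta$, so the profile is still an equilibrium. By Claim~\ref{payoffs}, for small $\eta$ no equilibrium lies outside the neighborhood.

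For small $\eta>0$, then, the unique equilibrium is $(w,t_r)$ at $t_l=0$ and $(1,2)$ at $t_l'=1$. The expected policy falls from at least $w$ to at most $2$. Rescaling $[-C,w+C']$ to $[0,1]$ proves the theorem once $w$ is large.
\end{proof}

Finally, we verify the remark about the example of RZ. Their Proposition 1 states that, under SSCP, best responses are nondecreasing in the opponent's platform on $[t_l,t_r]$.

\begin{claim}\label{tri}
Let $u(x,t)=-(x-t)^2$, let $F$ be triangular on $[0,1]$ with mode $\frac12$, and let $t_l=0$ and $t_r=1$. Then $\varphi_{t_l}(y)>\varphi_{t_l}(1)$ for $y$ slightly below $1$. Consequently SSCP fails.
\end{claim}

\begin{proof}
For $s\ge1$, the gain of $l$ is $G=\big(1-\frac12(2-s)^2\big)(y^2-x^2)$. It is quasi-concave in $x$ by the proof of Proposition~\ref{structure}. Since $G_x(\frac13,1)=\frac2{27}>0$, the best response $x^*$ to $1$ lies in $(\frac13,1)$, and $G_x(x^*,1)=0$. The cross derivative $G_{xy}=(y-x)(4-3s)$ is negative at $(x^*,1)$. So $G_x(x^*,y)>0$ for $y$ slightly below $1$, and the best response to such a $y$ exceeds $x^*$.
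\end{proof}

\end{document}
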